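# Model-free Posterior Sampling in Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning with Beta-distributed learning rates (RandQL; Tiapkin et al., 2023) is a model-free analogue of posterior sampling. Its Q-values, however, are built from outdated targets and are not posterior samples. We show that the posterior itself can be sampled without storing a model. For Dirichlet transitions and Gaussian rewards, we correct the RandQL update so that its output is within total variation $\delta$ of a posterior backup, at a cost polylogarithmic in $1/\delta$.

This yields an agent with $\tilde O(\mathrm{poly}(H)\,SA)$ memory whose entire interaction, in every MDP, is statistically indistinguishable from that of a model-based optimistic posterior sampling agent. Here $S$, $A$ and $H$ are the numbers of states, actions and steps.

We also determine the memory needed to draw $J$ samples of the whole optimal Q-function from a stream of episodes. Up to logarithms and powers of $H$, it is $\min\{J/(\sigma^2\mu),\,S^2A\}$, where $\mu$ is the smallest visitation probability and $\sigma$ is the scale of the reward model. In contrast, locating the posterior *mean* to second order requires essentially the memory of a full model.

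## 1 Introduction

A reinforcement learning agent has to decide what to remember. In a tabular episodic Markov Decision Process (MDP), a model-based agent keeps all transition counts, which takes $HS^2A$ numbers. A model-free agent keeps summaries such as Q-values. Following Strehl et al. (2006) and Jin et al. (2018), we call an algorithm model-free when its memory is of smaller order than that of the model.

For exploration with bonuses, the two families have the same leading worst-case regret (Azar et al., 2017; Zhang et al., 2020; Li et al., 2021). Bayesian exploration appears more closely tied to the model. Posterior sampling (PSRL; Strens, 2000; Osband et al., 2013) draws an MDP from a posterior whose parameters are the transition counts. It attains the minimax leading rate of Bayesian regret (Goo and Hong, 2026), and its optimistic version OPSRL has near-optimal frequentist regret (Agrawal and Jia, 2017; Tiapkin et al., 2022).

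Model-free substitutes go back to Bayesian Q-learning (Dearden et al., 1998) and include bootstrapped ensembles (Osband et al., 2016). Dann et al. (2021) analyze a sampling distribution defined directly on Q-functions, which is not computationally tractable. The closest work is that of Tiapkin et al. (2023). They observe that Beta learning rates give past targets the same Dirichlet weights as PSRL, and they prove $\tilde O(\sqrt{H^5SAT})$ regret over $T$ episodes for a staged algorithm. Wang et al. (2025) obtain this bound with stepwise updates.

To become model-free, both algorithms leave each target at the value it had when it was observed. Their analyses establish optimism and make no claim about distance to the posterior. The distributional results available for Q-learning concern a different object, the Gaussian approximation of averaged iterates, and have polynomial rates such as $n^{-1/4}$ (Rubtsov et al., 2026; Liu, 2026). This leaves open whether a model-free algorithm can sample from the posterior that PSRL uses.

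In this paper we show that it can, and we determine the cost. We keep the RandQL recursion and add a sparse random subsample of past transitions. The subsample is too small to recompute the targets accurately. Its error can nevertheless be turned into part of the noise that a posterior sample must contain anyway.

Our main contributions are:

- A sketch that produces a posterior backup of a value function chosen after the data have passed, with exponentially small error in total variation (Proposition 1).
- The agent Faithful-RandQL, which reproduces the full $T$-episode behavior of a staged version of OPSRL using memory linear in $SA$. No assumption on the MDP is needed (Theorem 1).
- A sampler for the joint posterior of all optimal Q-values. It is correct under any behavior policy, and its memory is proportional to the cover time (Theorem 2).
- A matching memory lower bound, and a separation between sampling the posterior and computing its mean (Theorem 3 and Corollary 1).

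To our knowledge, these are the first guarantees of closeness to the PSRL posterior for a model-free algorithm, and the first memory lower bounds for this task.

## 2 Setting

We consider an episodic MDP with horizon $H$, at most $S$ states per step and at most $A$ actions per state. A visit to a *triple* $z=(h,s,a)$ produces a reward in $[0,1]$ with mean $r_z$ and a next state with law $p_z$. Both are unknown.

**Policy & value functions.** We write $p_zf$ for the expectation of $f$ under $p_z$. The optimal values satisfy
$$Q^\star(z)=r_z+p_zV^\star_{h+1},\qquad V^\star_h(s)=\max_aQ^\star(h,s,a),\qquad V^\star_{H+1}=0 .$$
Every other Q-table defines a value function by the same maximum. The regret of policies $\pi^1,\dots,\pi^T$ is $\sum_t(V_1^\star-V_1^{\pi^t})(s_1^t)$.

**Posterior.** Each triple has a prior measure $\alpha_z$ on next states, of mass $n_0>0$. After $n$ visits with outcomes $(r_i,s_i)$, its posterior is
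$$\tilde p_z\sim\mathrm{Dir}\Big(\frac{\alpha_z+\sum_i\delta_{s_i}}{\kappa}\Big),\qquad \tilde r_z\sim\mathcal N\Big(\bar r,\frac{\sigma^2}{n+1}\Big),\qquad \bar r=\frac{1/2+\sum_ir_i}{n+1}. \tag{1}$$
All these variables are independent, and $\sigma>0$. As in OPSRL, we allow an inflation coefficient $\kappa\ge1$. We also allow prior mass on a pseudo-state, where every value function takes a prescribed value in $[0,2H]$. The *standard posterior* has $\kappa=1$, $n_0\le1$, $\sigma\le1$ and no pseudo-state.

A *posterior backup* of $V$ at $z$ is a draw of $\tilde r_z+\tilde p_zV$. A *posterior sample of $Q^\star$* is the optimal Q-function of an MDP drawn from (1). This is the table on which PSRL acts. We never assume that the true MDP is drawn from the prior.

**Additional notation.** Memory is counted in words, each holding one number, and the prior is read-only input. We write $\phi$ for the standard normal density and $\mathrm{TV}$ for total variation distance. The letters $c,C$ denote positive absolute constants. Given an ensemble size $J$ and $\delta\in(0,1)$, we fix
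$$\iota\ge\max\{n_0,\ \kappa,\ \log(100JSAHT^2/\delta)\}.$$
The notation $\tilde O$ hides powers of $\iota$.

## 3 Faithful Randomized Q-learning

### 3.1 Concept

Fix a triple, and treat its first $m=\lceil8\kappa\iota\rceil$ next states as part of the prior. Take independent variables
$$\Gamma_0\sim\kappa\,\mathrm{Gamma}\Big(\frac{n_0+m}{\kappa}\Big),\qquad G_i\sim\kappa\,\mathrm{Gamma}\Big(\frac1\kappa\Big)\ \ (i>m),\qquad p^0\sim\mathrm{Dir}\Big(\frac{\alpha_z+\sum_{i\le m\wedge n}\delta_{s_i}}{\kappa}\Big).$$
Let $\Gamma=\Gamma_0+\sum_{m<i\le n}G_i$. By the Gamma representation of the Dirichlet law, $(\Gamma_0p^0+\sum_iG_i\delta_{s_i})/\Gamma$ is distributed as $\tilde p_z$.

Suppose that at visit $i$ we have a guess $y_i$ for $V(s_i)$, where $V$ will be revealed later. With $\Delta_i=V(s_i)-y_i$,
$$\tilde p_zV=\frac{\Gamma_0}{\Gamma}p^0V+\underbrace{\sum_{m<i\le n}\frac{G_i}{\Gamma}y_i}_{U}+\sum_{m<i\le n}\frac{G_i}{\Gamma}\Delta_i. \tag{2}$$

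**Connection with RandQL.** The term $U$ obeys the recursion $U\leftarrow(1-w_i)U+w_iy_i$, with independent rates $w_i\sim\mathrm{Beta}(1/\kappa,(i-1+n_0)/\kappa)$. This is the update of Tiapkin et al. (2023), and an online form of the Bayesian bootstrap (Lee and Clyde, 2004). RandQL omits the last term of (2). That term is typically at least of order $n^{-1/2}$, the width of the posterior.

**Hermite correction.** We store transition $i$ with multiplicity $N_i\sim\mathrm{Poisson}(\lambda_iG_i)$, for a rate $\lambda_i$ that is small for most visits. This gives an unbiased estimate of the last term of (2). Simply adding that estimate would leave extra variance in the output. We instead use the following formal identity. If a list $x$ contains each number $a_i$ with independent $\mathrm{Poisson}(\nu_i)$ multiplicity, then
$$\mathbb E\prod_j(1-x_j\partial)=e^{-\theta\partial},\qquad\theta=\sum_i\nu_ia_i .$$
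The right side is translation by $\theta$. We therefore define the signed density
$$F_x=\prod_j(1-x_j\partial)\,\phi=\phi\cdot\sum_k\mathsf e_k(x)\,\mathrm{He}_k ,$$
where $\mathsf e_k$ are the elementary symmetric polynomials and $\mathrm{He}_k$ the Hermite polynomials.

The procedure $\mathrm{Hermite}(x)$ samples from a clipped version of $F_x$. Put
$$\hat\theta=\sum_jx_j,\qquad v=\sum_jx_j^2,\qquad\rho(u)=F_x(\hat\theta+u)/\phi(u).$$
It draws $u\sim\mathcal N(0,1)$ until one draw is accepted, and returns $\hat\theta+u$. The acceptance probability is $\rho(u)/2$, clipped to $[0,1]$. If $v>1/8$, the first draw is accepted.

**Lemma 1.** *Let $\gamma\le1/24$. If $\sum_i\nu_ia_i^2\le\gamma$ and $\max_i|a_i|\le\gamma$, then the law of $\mathrm{Hermite}(x)$, averaged over the Poisson multiplicities, is within $5e^{-1/(24\gamma)}$ of $\mathcal N(\theta,1)$ in total variation.*

**Connection with other techniques.** Decomposition (2) is a reference–advantage decomposition (Sidford et al., 2018; Zhang et al., 2020). Unbiased Poisson products are standard in exact simulation (Beskos et al., 2006), and Lemma 1 is in the spirit of Bernoulli factories (Keane and O'Brien, 1994). Lou et al. (2024) turn signed kernels into samplers by rejection, for reductions between statistical models. Jayaram and Woodruff (2018) give an earlier example of very accurate sampling from a small sketch.

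### 3.2 Algorithm

Each visit supplies a guess $y_i$ and a tolerance $d_i\ge0$. A sketch is queried only once.

> **Algorithm 1: sketch for one posterior backup**
>
> **Initialize:** draw $\Gamma_0$, and set $\Gamma=\Gamma_0$ and $U=0$.
>
> **At visit $i$**, given $(r_i,s_i,y_i,d_i)$:
> 1. Update $\bar r$. If $i\le m$, store $s_i$ and skip steps 2 and 3.
> 2. Draw $G_i$. Set $\Gamma\leftarrow\Gamma+G_i$, $w_i=G_i/\Gamma$ and $U\leftarrow(1-w_i)U+w_iy_i$.
> 3. Set $\lambda_i=100\iota\,(d_i^2/\sigma^2+1/i)$ and draw $N_i\sim\mathrm{Poisson}(\lambda_iG_i)$. If $N_i\ge1$, store the record $(s_i,y_i,\lambda_i,N_i)$.
>
> **On query $V$**, after $n$ visits:
> 1. Set $\sigma_n=\sigma/\sqrt{n+1}$. Form the list $x$ containing $N_i$ copies of $a_i=(V(s_i)-y_i)/(\lambda_i\Gamma\sigma_n)$ for each record.
> 2. Draw $p^0$ and return $\bar r+(\Gamma_0/\Gamma)\,p^0V+U+\sigma_n\,\mathrm{Hermite}(x)$.

**Proposition 1.** *Fix any input sequence and any $V$ with $|V(s_i)-y_i|\le d_i$ for all $i$. The output of Algorithm 1 is within $6e^{-\iota}$ in total variation of a posterior backup of $V$.*

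We use the sketch to simulate the following model-based agent.

**Counts and stages.** As in Zhang et al. (2020), the visits to each triple are divided into stages of lengths $e_0=H$ and $e_{q+1}=\lfloor(1+1/H)e_q\rfloor$. Since $e_{q+1}\ge(1+\frac1{2H})e_q$, a triple completes at most $K=\lceil1+3H\log T\rceil$ stages.

**Staged-OPSRL.** The agent initializes $\overline Q=H$ and acts greedily, with a fixed tie-breaking rule. When a stage of $z=(h,s,a)$ ends, it draws $J$ independent posterior backups $B_1,\dots,B_J$ of the current $\overline V_{h+1}$, using *all* past visits to $z$. It then sets
$$\overline Q(z)\leftarrow\min\{\overline Q(z),\ \max(0,B_1,\dots,B_J)\}.$$
Updates take effect in the next episode. This is OPSRL with full planning replaced by staged backups along the trajectory, in the manner of real-time dynamic programming (Efroni et al., 2019).

**Faithful-RandQL.** This agent follows the same rule, but obtains each backup from its own sketch. It therefore runs $JK$ sketches per triple.

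To choose tolerances, it also keeps a lower table $\underline Q$, initially zero, as Li et al. (2021) do to monitor a reference. At the end of a stage of length $e$, it sets $\underline Q(z)$ to the stage average of $r_i+\underline V_{h+1}(s_i)$ minus $H\sqrt{\iota/e}$, or to zero if this is negative. The sketches receive
$$y_i=\overline V_{h+1}(s_i),\qquad d_i=|\overline V_{h+1}(s_i)-\underline V_{h+1}(s_i)| .$$
All values here are those at the time of the visit. The lower table serves only to decide how often transitions are stored.

### 3.3 Memory bound

Let $\delta_{\rm opt}$ be the probability that Staged-OPSRL has $\overline Q(z)<Q^\star(z)$ for some triple during the $T$ episodes. The next theorem is proved in Appendix B.

**Theorem 1.** *Let $\sigma\le6H\iota$. In every MDP, Faithful-RandQL and Staged-OPSRL can be coupled so that, with probability at least $1-\delta-\delta_{\rm opt}$:*

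1. *they have the same states, actions, rewards and tables $\overline Q$ in all $T$ episodes;*
2. *Faithful-RandQL uses $\tilde O\big(JH^2SA\,(1+H^6/\sigma^2)\big)$ words;*
3. *their regret is $\tilde O(H^4\sqrt{SAT})$.*

*For $\sigma=6H\iota$ and $J=\lceil7\iota\rceil$, we have $\delta_{\rm opt}\le\delta$ and the memory is $\tilde O(H^6SA)$.*

**Discussion.** By the first statement, the two agents have the same distribution of regret on each instance, up to $\delta+\delta_{\rm opt}$. The same holds for any other statistic of the run. The theorem covers every optimistic tuning in the stated range, including those in which the inflated Dirichlet posterior supplies the optimism. The regret bound is a by-product of the proof, and its dependence on $H$ is weaker than that of existing algorithms.

The memory is small because a transition is stored at a rate proportional to the *squared* uncertainty at its next state. Along the path of an optimistic agent, these squares sum to $\tilde O(\mathrm{poly}(H)\,SA)$.

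**Computational complexity.** Updating a sketch takes $O(1)$ arithmetic operations and draws from standard distributions. A query with a list of length $M$ takes $O(S+m+M^2)$ in expectation.

## 4 Sampling the Whole Q-function

We now turn to the joint posterior of all entries of $Q^\star$.

### 4.1 Assumptions

Episodes are generated by an arbitrary adaptive behavior that does not see the internal randomness of the sampler. The *cover time* $\tau$ is the smallest integer such that every $\tau$ consecutive episodes among the first $T$ visit every triple. In particular, $\tau\le T+1$.

The behavior has *coverage* $\mu$ if, given the past, each episode visits each triple with probability at least $\mu$. A union bound then gives $\tau\le\lceil\iota/\mu\rceil$ with probability at least $1-\delta$.

### 4.2 Algorithm

**Reference values.** Time is divided into epochs $q=0,1,\dots$, each made of phases $h=H,\dots,1$. Phase $h$ lasts until every triple of step $h$ has been visited $2^q$ times within the phase. For each such triple, it averages $r_i+V^{\rm new}_{h+1}(s_i)$ over the first $2^q$ of these visits. Maximizing over actions gives $V_h^{\rm new}$, with $V^{\rm new}_{H+1}=0$. At the end of the epoch, $V^{\rm new}$ replaces the reference $V^{\rm ref}$, which is initially zero.

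**Posterior samples.** We run $J$ sketches per triple. During epoch $q$ they receive
$$y_i=V^{\rm ref}_{h+1}(s_i),\qquad d_i=9H^2\iota\,2^{-q/2}.$$
Sample $j$ is computed by backward induction: $Q^j(h,s,a)$ is the answer of the $j$-th sketch of $(h,s,a)$ to the query $V^j_{h+1}$.

### 4.3 Memory bounds

**Theorem 2.** *Let $\sigma\le1$. For every MDP and every behavior, the following hold with probability at least $1-\delta$.*

1. *For every $t\le T$, the law of $(Q^1,\dots,Q^J)$ given the first $t$ episodes is within $\delta$ in total variation of $J$ independent posterior samples of $Q^\star$.*
2. *The sampler uses $\tilde O\big(J(HSA+H^6\tau/\sigma^2)\big)$ words.*

No gap, uniqueness of the optimal policy or minimal sample size is required. Appendix C gives the proof and shows that words of logarithmic length suffice between episodes.

For the lower bound, a *streaming algorithm* sees each episode once and keeps at most $b$ bits between episodes. It may know the MDP, the behavior and the query time, and it may read a random string for free.

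**Theorem 3.** *Consider the standard posterior, with $H,A\ge2$ and $\mu\le1/(SA)$. Suppose that*
$$W=\min\{J/(\sigma^2\mu),\ S^2A\}\ge C\,SA .$$
*There are an MDP, a fixed behavior policy with coverage $\mu$, and a time $t\le W$ with the following property. Suppose the output of a streaming algorithm, given $t$ episodes, has expected total variation distance at most $c$ from $J$ independent posterior samples of $Q^\star$. Then*
$$b\ge c\,W/\log(SA).$$

**Corollary 1.** *Consider the standard posterior, with $H\ge2$, $S\ge C$ and $A$ even. There are an MDP and a behavior with coverage $1/(SA)$ such that the following holds after $nSA$ episodes, where $n=S$. Estimating the posterior mean of every entry of $Q^\star$ with root mean squared error $c/n$ requires $cS^2A/\log(SA)$ bits.*

Both are proved in Appendix D.

**Discussion.** One can always store the counts instead of using sketches. In the range of Theorem 3, the memory needed for posterior sampling is therefore $W$, up to logarithms and powers of $H$. In particular, the dependence on each of $J$, $\sigma$ and $\mu$ is necessary.

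Corollary 1 shows that sampling is easier than estimation. Take $H$ and $\sigma$ constant. With $\tilde O(SA)$ bits, one can produce a sample whose law is within $n^{-100}$ of the posterior. Yet no algorithm with that memory can locate the center of this law to within $c/n$. The two facts are compatible because the law averages over the random subsample, so it depends on data that any single run has discarded.

## 5 Conclusion

Learning rate randomization, completed by a sparse subsample and a Hermite correction, gives posterior sampling up to negligible error. For an optimistic agent, or for a small ensemble under balanced coverage, the memory is linear in the number of state-action pairs. Three questions remain.

**Known rewards.** Our correction uses the Gaussian part of the posterior, so it does not cover $\sigma=0$. Theorem 3 shows that the worst-case cost grows to that of a model as $\sigma\to0$. When next-state values have variance bounded away from zero, the Dirichlet noise might take over this role.

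**Dependence on the horizon.** Our powers of $H$ are large, so the saving appears only when $S$ is much larger than $H$. We do not know the optimal powers.

**Full planning in every episode.** Theorem 3 makes many complete samples expensive. PSRL reveals only $H$ actions of each sample, and it is open how closely a model-free agent can reproduce its trajectories.

# Appendix

## A Proofs for the Sketch

### A.1 Proof of Lemma 1

Write $\omega=u+\mathrm i\xi$. For all real $u$ and $y$,
$$\phi(y)=\frac1{2\pi}\int e^{\omega^2/2-\omega y}\,d\xi .$$
Apply $\prod_j(1-x_j\partial_y)$ and set $y=a+u$. For every real $a$, with $\xi\sim\mathcal N(0,1)$, this gives
$$F_x(a+u)=\phi(u)\,\mathbb E_\xi\Big[e^{-a\omega}\prod_j(1+x_j\omega)\Big]. \tag{3}$$
Also $\int F_x=1$, because every derivative of $\phi$ integrates to zero.

**Unbiasedness.** Let $R=e^{-\theta\omega}\prod_j(1+x_j\omega)$. For fixed $\omega$, the Poisson generating function gives
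$$\mathbb ER=1,\qquad\mathbb E|R|^2=\exp\Big(|\omega|^2\sum_i\nu_ia_i^2\Big)\le e^{\gamma|\omega|^2}.$$
Take $a=\theta$ in (3). Jensen's inequality and Fubini's theorem yield
$$\mathbb EF_x=\phi(\cdot-\theta),\qquad\mathbb E\|F_x\|_1^2\le(1-2\gamma)^{-1}\le2. \tag{4}$$

**Clipping error.** The function $\psi(y)=(1+y)e^{-y}$ has derivative $-ye^{-y}$. For complex $y$, it follows that
$$|\psi(y)-1|\le\int_0^{|y|}re^r\,dr\le\int_0^{|y|}2re^{r^2}dr=e^{|y|^2}-1 .$$
Expanding the product gives $|\prod_j\psi(x_j\omega)-1|\le e^{v|\omega|^2}-1$. Suppose $v\le1/8$, and take $a=\hat\theta$ in (3). Then
$$|\rho(u)-1|\le(1-2v)^{-1/2}e^{vu^2}-1\le1.16\,e^{vu^2}-1 .$$
Hence $\rho(u)\in[0,2]$ whenever $vu^2\le1/2$. The bound on $|u|\le1$ also shows that the acceptance probability is at least $1/5$.

When $vu^2>1/2$, we have $1\le e^{u^2/4-1/(8v)}$. So clipping $\rho$ to $[0,2]$ changes $F_x$ in $L^1$ by at most
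$$1.16\,e^{-1/(8v)}\int e^{3u^2/8}\phi(u)\,du\le3e^{-1/(8v)}.$$
Normalization at most doubles this error. The output density $F_x^+$ thus satisfies $\|F_x^+-F_x\|_1\le6e^{-1/(8v)}$.

**Conclusion.** Since $a_i^2\le\gamma^2$ and $e^y-1\le2y$ on $[0,1]$, we have $\mathbb Ee^{v/\gamma^2}\le e^{2/\gamma}$. Therefore $\mathbb P(v>3\gamma)\le e^{-1/\gamma}$. On this event we use $\|F_x^+-F_x\|_1\le1+\|F_x\|_1$, the Cauchy–Schwarz inequality and (4). Altogether,
$$\mathrm{TV}\le\tfrac12\mathbb E\|F_x^+-F_x\|_1\le3e^{-1/(24\gamma)}+\tfrac12\big(e^{-1/\gamma}+\sqrt2\,e^{-1/(2\gamma)}\big)\le5e^{-1/(24\gamma)}.\qquad\blacksquare$$

### A.2 Proof of Proposition 1

If $n\le m$, the list is empty and the output is exact. Let $n>m$. The Chernoff bound for the Gamma law gives $\mathbb P(\Gamma<n/2)\le e^{-n/(8\kappa)}\le e^{-\iota}$.

Condition on $\Gamma_0$, $(G_i)$ and $p^0$, with $\Gamma\ge n/2\ge(n+1)/4$. The multiplicities are then independent Poisson variables with means $\nu_i=\lambda_iG_i$, and
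$$\sigma_n\theta=\sigma_n\sum_i\nu_ia_i=\sum_i\frac{G_i}{\Gamma}\Delta_i .$$
By (2), replacing $\mathrm{Hermite}(x)$ with an exact draw from $\mathcal N(\theta,1)$ would give a posterior backup.

We have $\Delta_i^2\le\sigma^2\lambda_i/(100\iota)$ and $\lambda_i\ge100\iota/(n+1)$. Hence
$$\sum_i\nu_ia_i^2\le\frac{n+1}{100\iota\,\Gamma}\le\frac1{25\iota},\qquad a_i^2\le\frac{n+1}{100\iota\,\lambda_i\Gamma^2}\le\frac1{(25\iota)^2}.$$
Lemma 1 with $\gamma=1/(25\iota)$ bounds the conditional error by $5e^{-\iota}$. $\blacksquare$

### A.3 Number of records

Given the past, a sketch creates a record at visit $i$ with probability at most $\mathbb EN_i=\lambda_i$. Let $R$ count the records of all sketches, and let $\Lambda$ be the sum of the corresponding rates. Then $e^{R-2\Lambda}$ is a supermartingale, so $R\le2\Lambda+\iota$ with probability at least $1-e^{-\iota}$.

Suppose there are $k$ sketches per triple, and let $d_h^t$ be the tolerance used at step $h$ of episode $t$. On this event, the number of words is
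$$\tilde O\Big(k\Big(HSA+\sigma^{-2}\sum_{t,h}(d_h^t)^2\Big)\Big). \tag{5}$$

## B Proofs for Faithful-RandQL

### B.1 Concentration

We generate the outcomes of each triple in advance, as an i.i.d. *tape* $(r_i,s_i)_{i\le T}$. Let $\mathcal E$ be the event that, for every triple and every interval $I\subseteq\{1,\dots,T\}$,
$$\Big|\sum_{i\in I}(r_i-r_z)\Big|\le\sqrt{|I|\iota/2},\qquad\Big|\sum_{i\in I}\big(V^\star_{h+1}(s_i)-p_zV^\star_{h+1}\big)\Big|\le(H-1)\sqrt{|I|\iota/2}.$$
Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le4SAHT^2e^{-\iota}$.

Let $\hat p_n$ be the empirical law of the first $n$ next states, with $\hat p_0=p_z$. On $\mathcal E$,
$$|\bar r-r_z|+|(\hat p_n-p_z)V^\star_{h+1}|\le\frac{2H\iota}{\sqrt{n+1}}. \tag{6}$$

**Lemma 2.** *Fix the data and a function $f$ with values in $[0,2H]$. Each of the following bounds holds with probability at least $1-2e^{-\iota}$:*
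$$|\tilde p_zf-\hat p_nf|\le\frac{4H\iota}{\sqrt{n+1}},\qquad|\tilde r_z-\bar r|\le\frac{2\sigma\iota}{\sqrt{n+1}}.$$

*Proof.* The second is a Gaussian tail bound. For the first, Marchal and Arbel (2017) show that $\mathrm{Beta}(a,b)$ is sub-Gaussian with variance proxy $1/(4(a+b+1))$.

Represent $\tilde p_z$ by normalized Gamma variables. Split the variable of state $s$ into two independent Gamma variables, the first having a fraction $f(s)/(2H)$ of the shape. The total share of the first parts is Beta distributed, and its conditional mean given the unsplit variables is $\tilde p_zf/(2H)$. By Jensen's inequality, the latter has variance proxy $\kappa/(4(n+n_0+\kappa))$.

So $\tilde p_zf$ is within $2H\iota/\sqrt{n+1}$ of its mean with the stated probability. That mean differs from $\hat p_nf$ by at most $2Hn_0/(n+n_0)\le2H\iota/(n+1)$. $\blacksquare$

### B.2 Optimism

In this subsection and the next we analyze Staged-OPSRL, with $\underline Q$ and the tolerances computed alongside it. Superscript $t$ denotes the table in force during episode $t$. On $\mathcal E$, induction on $t$ gives $\underline Q^t\le Q^\star$.

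Take $\sigma=6H\iota$ and $J=\lceil7\iota\rceil$, and consider an update before which $\overline V\ge V^\star$. Let $g_j$ be the standard Gaussian variable in its $j$-th backup. By (6) and the first bound of Lemma 2 with $f=V^\star_{h+1}$,
$$B_j\ge Q^\star(z)+\frac{6H\iota\,(g_j-1)}{\sqrt{n+1}}.$$
Some $g_j$ exceeds $1$, except with probability $0.85^J\le e^{-\iota}$. There are at most $HT$ updates, so induction and a union bound give $\delta_{\rm opt}\le\delta$.

### B.3 Sum of squared widths

Let $z_h^t$ be the triple visited at step $h$ of episode $t$. Put
$$D_h^t=(\overline Q^t-\underline Q^t)(z_h^t),\qquad\|D_h\|^2=\sum_t(D_h^t)^2,\qquad D_{H+1}=0 .$$

**Lemma 3.** *Let $\sigma\le6H\iota$. With probability at least $1-\delta/2-\delta_{\rm opt}$, we have $\underline Q^t\le Q^\star\le\overline Q^t$ for all $t$, and $\|D_h\|^2=\tilde O(H^6SA)$ for all $h$.*

*Proof.* Let $n_q=e_0+\dots+e_q$. If stage $q$ of a triple $z$ at step $h$ ends in episode $t(z,q)$, define
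$$\xi_{z,q}=(\hat p_{n_q}-p_z)\,\overline V_{h+1}^{\,t(z,q)}.$$
Set $\xi_{z,q}=0$ if the stage does not end.

*Step 1: decoupling.* The function $\overline V_{h+1}$ depends on the tape of $z$ through the timing of visits. We remove this dependence by adapting the profile argument of Zhang et al. (2024).

Call the array $(t(z,q))$, over all triples and stages, the *schedule*. There are at most $(T+1)^{SAHK}$ schedules. Fix in advance an independent random seed for each backup $(z,q,j)$. For any fixed schedule, the update rule determines every $\overline V^t_{h+1}$ from the tapes and seeds of steps greater than $h$. These functions take values in $[0,H]$ on real states and are independent of the tapes of step $h$.

Condition on these functions and fix $q$. The variables $\xi_{z,q}$ are then independent over the triples of step $h$, and sub-Gaussian with proxy $H^2/(4n_q)$. Hence $\mathbb E\exp(n_q\xi_{z,q}^2/H^2)\le\sqrt2$. Markov's inequality and a union bound over schedules give
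$$\sum_{z\text{ at step }h}n_q\xi_{z,q}^2\le H^2\big(SA+SAHK\log(T+1)+\iota\big)=\tilde O(H^4SA). \tag{7}$$
This fails with probability at most $e^{-\iota}$ for each $(h,q)$.

*Step 2: one update.* We work on the intersection of the following events:

- $\mathcal E$, optimism, and (7);
- both bounds of Lemma 2, for every backup performed;
- for every completed stage, with set of episodes $I$, the Azuma–Hoeffding bound
$$\sum_{u\in I}\big(p_z\overline V^u_{h+1}-\overline V^u_{h+1}(s^u_{h+1})\big)\le H\sqrt{|I|\iota}.$$

Apart from optimism, these events fail with total probability at most $10JSAHT^2e^{-\iota}\le\delta/2$. Since the agent is greedy,
$$0\le(\overline V_h^t-\underline V_h^t)(s_h^t)\le D_h^t. \tag{8}$$

Suppose that the visit $z=z_h^t$ belongs to stage $q+1$, and let $I$ be stage $q$. By Lemma 2 and (6),
$$\overline Q^t(z)\le r_z+p_z\overline V_{h+1}^{\,t(z,q)}+|\xi_{z,q}|+\frac{CH\iota^2}{\sqrt{e_q}}.$$
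The table $\overline V$ is nonincreasing, so $p_z\overline V_{h+1}^{\,t(z,q)}$ is at most the average of $p_z\overline V^u_{h+1}$ over $u\in I$. Apply the Azuma–Hoeffding bound, subtract $\underline Q^t(z)$, and use $\mathcal E$ and (8):
$$D_h^t\le\frac1{e_q}\sum_{u\in I}D^u_{h+1}+|\xi_{z,q}|+\frac{CH\iota^2}{\sqrt{e_q}}. \tag{9}$$

*Step 3: summation.* Each stage $q$ is used in (9) for at most $e_{q+1}\le(1+1/H)e_q$ episodes. We bound the sum over $t$ of the squares of each term.

- By Jensen's inequality, the first term contributes at most $(1+1/H)\|D_{h+1}\|^2$.
- By (7) and $\sum_qe_q/n_q\le1+\log T$, the second contributes $\tilde O(H^4SA)$.
- The third contributes $\tilde O(H^2SAK)=\tilde O(H^3SA)$.

Visits in stage $0$ contribute at most $H^3SA$. Minkowski's inequality gives
$$\|D_h\|\le\sqrt{1+1/H}\,\|D_{h+1}\|+\tilde O(H^2\sqrt{SA}).$$
Unrolling this recursion proves the lemma. $\blacksquare$

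### B.4 Proof of Theorem 1

Generate the random variables of each sketch in advance, using uniform variables to produce the Poisson counts. Until a sketch is queried, these variables affect neither the trajectory nor the tables. They are therefore independent of its inputs and its query, and Proposition 1 applies conditionally on the history.

On the event of Lemma 3, every query made by Staged-OPSRL meets the condition of Proposition 1. Indeed, for a visit in episode $u$ and a query in episode $t\ge u$,
$$\underline V^u_{h+1}\le V^\star_{h+1}\le\overline V^t_{h+1}\le\overline V^u_{h+1}.$$
Couple the agents one backup at a time. There are at most $JHT$ backups. So the probability that the event of Lemma 3 holds and the agents separate is at most $6JHTe^{-\iota}$. This gives the first statement.

By (8), $d_h^t\le D_{h+1}^t$. Lemma 3 and (5) with $k=JK$ give the second statement.

The regret of episode $t$ is the conditional expectation of $\sum_h\big(V^\star_h(s_h^t)-Q^\star(z_h^t)\big)$. This sum lies in $[0,H^2]$, and on the event of Lemma 3 its terms are at most $D_h^t$. By the Azuma–Hoeffding and Cauchy–Schwarz inequalities, the regret is at most
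$$\sqrt T\sum_h\|D_h\|+H^2\sqrt{T\iota}=\tilde O(H^4\sqrt{SAT}).$$
The failure probabilities added in this subsection total less than $\delta/2$. The last claim of the theorem follows from Section B.2. $\blacksquare$

## C Proof of Theorem 2

Fix data in $\mathcal E$. The guesses and tolerances are functions of these data.

**Reference.** In an epoch $q\ge1$, the reference was computed from blocks of $2^{q-1}$ consecutive visits. On $\mathcal E$, each step of its backward induction adds an error of at most $H\sqrt\iota\,2^{-q/2}$. Hence
$$\|V^{\rm ref}_h-V_h^\star\|_\infty\le H^2\sqrt\iota\,2^{-q/2}. \tag{10}$$
This also holds for $q=0$.

**Posterior.** Suppose $q$ epochs are complete at time $t$. Then every triple has $n+1\ge2^q$. Let $Q$ be an exact posterior sample, with value function $V$. It satisfies
$$|Q(z)-Q^\star(z)|\le|\tilde r_z+\tilde p_zV^\star_{h+1}-Q^\star(z)|+\|V_{h+1}-V^\star_{h+1}\|_\infty .$$
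By (6) and Lemma 2, the first term is at most $8H\iota\,2^{-q/2}$ for all $z$, except with probability $4SAHe^{-\iota}$. In that case, for all $h$,
$$\|V_h-V_h^\star\|_\infty\le8H^2\iota\,2^{-q/2}. \tag{11}$$
Every past visit took place in an epoch $q'\le q$. So (10) and (11) imply $|V_{h+1}(s_i)-y_i|\le d_i$ for all visits.

**Coupling.** Given the later steps, the entries of $Q$ at step $h$ are independent posterior backups of $V_{h+1}$. The sampler has the same structure, with independent sketches in place of backups. Couple the two from step $H$ down to step $1$. By Proposition 1, they differ with probability at most $10SAHe^{-\iota}$. For $J$ independent copies, the distance is at most $10JSAHe^{-\iota}\le\delta$.

**Memory.** Epoch $q$ lasts at most $H2^q\tau$ episodes, and $q\le\log_2(T+1)$. Therefore $\sum_{t,h}(d_h^t)^2=\tilde O(H^6\tau)$, and (5) with $k=J$ finishes the proof. $\blacksquare$

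**Finite precision.** Store $U$ through the sum $\sum_iG_iy_i$, and round stored numbers to $\ell$ binary places, rounding the rates $\lambda_i$ upward. Rounding the reference is harmless, since the tolerance leaves slack in (10).

The remaining rounding affects $\bar r$, $U$, $\Gamma_0$ and $\Gamma$. When $\Gamma\ge n/2$ and (11) holds, it shifts the mean of each simulated Gaussian by at most $\mathrm{poly}(T,H,\iota)\,2^{-\ell}$. A shift by $\varepsilon$ costs at most $\varepsilon\sqrt{T+1}/\sigma$ in total variation. Lemma 1 still applies, with $\gamma=1/(24\iota)$. Thus $\ell=O(\iota+\log(1/\sigma))$ suffices.

## D Proofs of the Lower Bounds

The argument is related to one-way lower bounds for the gap-Hamming problem (Indyk and Woodruff, 2003). Posterior samples correlate transitions in the first half of the stream with rewards in the second half. We show that a small memory cannot produce this correlation.

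### D.1 The instance

We take $H=2$. Larger horizons follow by prepending steps with one state and one action. Let $k_0$ be a large absolute constant, and set
$$D=2S\lfloor A/2\rfloor,\qquad n=\lfloor W/(SA)\rfloor\le S,\qquad t=nD,\qquad k=\max\{k_0,\mu t\}.$$
Then $W/3\le t\le W$ and $\sigma^2k/J\le k_0$. The hypothesis $W\ge CSA$ lets us assume that $n$ exceeds any given constant.

- At step 1 there are $D$ triples, visited uniformly at random. Each gives reward $1/2$ and leads to a uniform state among $S$.
- At step 2 there are two actions. Action $\mathsf a$ gives reward $(1+\varepsilon)/2$, where $\varepsilon$ is a fresh uniform sign. Action $\mathsf b$ gives reward $0$. The behavior plays $\mathsf a$ with probability $Sk/t\le1/2$.

This behavior has coverage $\mu$. In episode $i$, let $Z_i$ be the first triple and $s_i$ the second state. Let $Y(s)$ be the sign of the sum of the $\varepsilon$'s observed at $(s,\mathsf a)$ in the last $t/2$ episodes, with ties broken by fair coins. The $Y(s)$ are independent uniform signs, and they are independent of the first half of the stream.

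Group the first-step triples into $D/2$ pairs. Let $\hat Q$ be the average of the $J$ output tables. For a pair $(z,z')$, put $\chi_i=\mathbf 1\{Z_i=z\}-\mathbf 1\{Z_i=z'\}$ and
$$\zeta=\frac1{\sqrt n}\sum_{i\le t/2}\chi_iY(s_i),\qquad\xi=\sqrt{nk}\,\big(\hat Q(z)-\hat Q(z')\big).$$
The $\chi_i$ are i.i.d. and symmetric with variance $2/D$, and they are independent of $(s_i)$ and $Y$. Hence $\mathbb E\zeta^2=1$ and $\mathbb E\zeta^4\le4$.

### D.2 Correlation under the posterior

**Lemma 4.** *If the tables $Q^1,\dots,Q^J$ are independent posterior samples, then $\mathbb E\xi^2\le C$ and $\mathbb E\xi\zeta\ge c$.*

*Proof. Step 2 of the MDP.* Write $f^j=V_2^j-1/2$ and $f=J^{-1}\sum_jf^j$. Let $s$ be either a fixed state or the state $s_i$ of a given episode. Let $N$ and $N'$ be the counts of $(s,\mathsf a)$ and $(s,\mathsf b)$. Each stochastically dominates $\mathrm{Binomial}(t-1,k/t)$, so $\mathbb E(N+1)^{-1}$ and $\mathbb E(N'+1)^{-1}$ are at most $1/k$.

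For standard Gaussians $g$ and $g'$,
$$X:=Q^j(s,\mathsf a)-\frac12=\frac{\sum\varepsilon}{2(N+1)}+\frac{\sigma g}{\sqrt{N+1}},\qquad X':=Q^j(s,\mathsf b)=\frac1{2(N'+1)}+\frac{\sigma g'}{\sqrt{N'+1}}.$$
Both have second moment at most $2/k$. Since $|f^j(s)|\le|X|+|X'|$,
$$\mathbb Ef^j(s)^2\le8/k. \tag{12}$$

Now let $s=s_i$ with $i\le t/2$, and let $N''$ count the visits to $(s,\mathsf a)$ in the second half. For large $k_0$, we have $N''\ge k/4$ and $N+1\le3k$ with probability at least $1/2$. Khintchine's inequality then gives
$$\mathbb E[XY(s)]\ge\mathbb E\frac{\sqrt{N''/2}}{2(N+1)}\ge\frac c{\sqrt k}.$$
Moreover, $0\le f^j(s)-X=(X'-X-\frac12)_+\le(X'-X)^2/2$, and the right side has mean at most $4/k$. We fix $k_0$ large enough that
$$\mathbb E[f(s_i)Y(s_i)]\ge c/\sqrt k\qquad(i\le t/2). \tag{13}$$

*Step 1 of the MDP.* Let $\mathcal H$ be generated by the data of step 2, the coins, and the sampled values at step 2. The labels $Z_i$ are i.i.d. uniform and independent of $\mathcal H$. Let $N_z$ be the count of $z$, and put
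$$\bar f=\frac1t\sum_{i\le t}f(s_i),\qquad u_i=f(s_i)-\bar f,\qquad u_0=\frac{\alpha_zf}{n_0}-\bar f .$$
Then
$$\hat Q(z)=1+\bar f+M_z+E_z,\qquad M_z=\frac{n_0u_0+\sum_{i:Z_i=z}u_i}{N_z+n_0},$$
where $E_z$ is centered given $\mathcal H$ and the labels.

Given $\mathcal H$ and $N_z$, the sum in $M_z$ is a sample without replacement from a centered list. Its second moment is at most $N_z\,t^{-1}\sum_iu_i^2$. By (12) and $\mathbb E(N_z+1)^{-1}\le1/n$, we get $\mathbb EM_z^2\le C/(nk)$.

Given $\mathcal H$ and the labels, the $J$ backups at $z$ are independent. The $j$-th has variance at most $(\sigma^2+\bar p_z(f^j)^2)/(N_z+1)$, where $\bar p_z$ is the posterior mean of $\tilde p_z$. By (12), $\mathbb E[\bar p_z(f^j)^2\mid N_z]\le8/k$. Thus
$$\mathbb EE_z^2\le\frac{\sigma^2+8/k}{Jn}\le\frac C{nk}.$$
This proves $\mathbb E\xi^2\le C$.

For the correlation, write
$$M_z-\frac1n\sum_{i:Z_i=z}u_i=M_z\,\frac{n-N_z-n_0}{n}+\frac{n_0u_0}{n}.$$
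By Hölder's inequality and $\|N_z-n\|_4\le C\sqrt n$, the right side has $L^{4/3}$ norm at most $C/(n\sqrt k)$. Since $\|\zeta\|_4\le C$ and $\mathbb EE_z\zeta=0$,
$$\mathbb E\xi\zeta=\sqrt k\;\mathbb E\Big[\frac2t\sum_{i\le t/2}\big(f(s_i)-\bar f\big)Y(s_i)\Big]+O(n^{-1/2}).$$
The average of the $Y(s_i)$ has second moment at most $1/S+2/t$. By (12), the term with $\bar f$ is therefore also $O(n^{-1/2})$. For $n$ large, (13) finishes the proof. $\blacksquare$

### D.3 Proof of Theorem 3

**A bounded test.** Let $g$ be $\xi/L$ clipped to $[-1,1]$. Under the posterior, Hölder's and Chebyshev's inequalities give
$$\mathbb E\,|\xi\zeta|\,\mathbf 1\{|\xi|>L\}\le\|\xi\|_2\,\|\zeta\|_4\,\mathbb P(|\xi|>L)^{1/4}\le C/\sqrt L .$$
For a large constant $L$, Lemma 4 yields $\mathbb Eg\zeta\ge c_1$ for an absolute constant $c_1>0$.

Now replace the posterior samples with the output of the algorithm. The variable $\zeta$ depends only on the data and the coins, so $\mathbb Eg\zeta$ changes by at most $2\,\mathbb E[|\zeta|\,\mathrm{TV}]\le2\sqrt{\mathbb E\,\mathrm{TV}}$. If $\mathbb E\,\mathrm{TV}\le c_1^2/16$, the algorithm satisfies
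$$\sum_{\rm pairs}\mathbb Eg\zeta\ge c_1D/4. \tag{14}$$

**What the memory can carry.** Fix a value of the random string for which (14) holds. Let $\mathsf m$ be the memory state after $t/2$ episodes. For each pair, define
$$a_{\mathsf m}(z,s)=\mathbb E[gY(s)\mid\mathsf m],\qquad a_{\mathsf m}(z',s)=-a_{\mathsf m}(z,s).$$
The $Y(s)$ are orthonormal given $\mathsf m$. Bessel's inequality gives $\sum_sa_{\mathsf m}(z,s)^2\le1$ for every $z$. Given $\mathsf m$, the output and $Y$ are independent of the first half of the stream. So (14) reads
$$\mathbb E\sum_{i\le t/2}a_{\mathsf m}(Z_i,s_i)\ge c_1D\sqrt n/4. \tag{15}$$
We split the entries of $a_{\mathsf m}$ by absolute value, at a threshold $\beta>0$.

*Large entries.* In each row, their absolute values sum to at most $1/\beta$. The number of occurrences of a given $(z,s)$ in the first half is binomial with mean $n/(2S)\le1/2$. By the exponential moment bound, the largest of these $DS$ counts has mean at most $1+\log(DS)$. Large entries therefore contribute at most $D(1+\log(DS))/\beta$ to (15).

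*Small entries.* For a fixed memory state, their contribution $\Sigma$ is a sum of $t/2$ i.i.d. variables. These are centered by antisymmetry, bounded by $\beta$, and have variance at most $1/S$. Hence
$$\mathbb Ee^{\Sigma/\beta}\le e^{t/(2S\beta^2)}\le e^{D/\beta^2}.$$
The maximum of $\Sigma$ over the $2^b$ memory states has mean at most $\beta b+D/\beta$.

Adding the two contributions and optimizing $\beta$ gives
$$c_1D\sqrt n/4\le2\sqrt{bD\,(2+\log(DS))}.$$
Since $Dn=t\ge W/3$, we conclude that $b\ge cW/\log(SA)$. $\blacksquare$

### D.4 Proof of Corollary 1

Use the same instance with $\mu=1/(SA)$ and $J=S$, so that $W=S^2A$ and $k=n=S$. Let $\xi^\circ=\mathbb E[\xi\mid\text{data}]$, which is $n$ times the difference of the posterior means at $z$ and $z'$. It satisfies both bounds of Lemma 4, the first by Jensen's inequality and the second by the tower property. Its clipped version therefore has correlation at least $c_1$ with $\zeta$.

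Estimates with root mean squared error $c/n$ approximate $\xi^\circ$ within $2c$ in $L^2$. Clipping is Lipschitz, so for small $c$ the test computed from these estimates satisfies (14). The rest of Section D.3 applies unchanged. $\blacksquare$
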